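# Gap-Free Learning Guarantees for Echo State Networks at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction-based guarantees for a readout trained on one reservoir trajectory deteriorate as the contraction gap $\kappa$ closes. Singh and Raman bound the excess ridge risk by a multiple of $(p+\log(1/\delta))/(\kappa T)$, for $p$ features and $T$ time steps. We remove the gap altogether for echo state networks with tanh or a similarly saturating activation. With $N$ neurons, leak rate $\alpha$, any recurrent matrix with $\|W\|\le1$, and any i.i.d. input law, $\kappa T$ can be replaced by $\alpha T/J$, where $J\le\min\{N\log(2N),\log(2/(1-\|W\|))\}$. The rate $1/T$ therefore holds uniformly up to and including the edge of stability, with no logarithmic loss in $T$. The bound also drops the factor $p$, improves the regularization dependence from $\lambda^{-4}$ to $\lambda^{-2}$, and allows any initial state. Past the edge it acquires an additive term proportional to $\|W\|-1$. Lower bounds show that the rate is sharp up to $J$, and that the factor $1/\kappa$ is unavoidable for general contractive reservoirs.

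## 1 Introduction

Reservoirs are often tuned close to instability so that they remember more. Their states then become strongly correlated, and one expects the readout to need a longer training sequence. Singh and Raman [15] quantified this concern. For a stationary contractive reservoir with curvature gap $\kappa$, their Theorem 5.2 gives, for large enough $T$ and with probability $1-\delta$,

$$\text{excess ridge risk}\ \le\ CK_\lambda\,\frac{p+\log(2/\delta)}{\kappa T},\tag{1}$$

where $K_\lambda$ grows like $\lambda^{-4}$ as the ridge parameter $\lambda$ decreases. For a standard echo state network (ESN) their certificate is $\kappa\ge\alpha(1-\|W\|)$, so the certified training length diverges as $\|W\|\uparrow1$. They note that their bounds do not show this penalty to be necessary. We prove that it is necessary over their class of reservoirs, but absent for tanh networks.

**What is known at the edge.** Jaeger's sufficient condition for the echo state property is $\|W\|<1$ [6]. Reservoir risk bounds [5] and concentration inequalities for contracting chains [4, 7] likewise use a positive gap, and their constants contain negative powers of it. Mayer [10, 11] proved that suitable activations, including tanh, retain the echo state property at $\|W\|=1$, and identified power-law forgetting there. His work is the closest dynamical antecedent of ours. It does not address sampling error.

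**Recent related theory.** Zanetti [16] proves matrix concentration under positive curvature. Kachaiev, Villa and Rosasco [8] obtain Hilbert-space concentration and ridge guarantees under uniform geometric ergodicity. Blanchard and Zadorozhnyi [1] obtain effective-dimension bounds under $\tau$-mixing. In each case the guarantee weakens as mixing slows. For $\beta$-mixing data, Ziemann et al. [17] move the mixing time into a burn-in condition, leaving a long-run variance as the leading constant. Reservoir states need not be $\beta$-mixing [15, Appendix C], and bounding that variance is our main difficulty. For general Markov data, a mixing-time penalty is known to be necessary [3].

**Our viewpoint: slow memory has small amplitude.** A saturating neuron active at level $s$ damps perturbations at rate about $s^2$. When $\alpha=1$, a signal that survives for $m$ steps therefore has amplitude at most about $m^{-1/2}$. Its contribution to the long-run variance is squared amplitude times lifetime, which is of order one for every $m$.

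**Mechanism in outline.** We split the state into dyadic memory scales, in the manner of [9, 12]. Power-law forgetting alone would then leave a factor $\log^2T$ in the risk. Two further arguments remove it. First, a comparison with networks whose activation slope is capped bounds the total memory over all scales. Second, the Jacobian cocycle has at most $N$ volume-contraction times, and memory is negligible at scales far from all of them. Volume cocycles are a standard tool of multiplicative ergodic theory [14]. The principle that state dimension limits the number of contributing scales has a linear counterpart in [2].

**Contributions.**

- **Summable memory.** We bound the memory of a saturating ESN across all time scales, uniformly over $\|W\|\le1$ and over input laws (Theorem 3.4).
- **Gap-free concentration.** Hilbert-valued Lipschitz averages have sub-Gaussian deviations at scale $T^{-1/2}$ (Theorem 4.1).
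- **Readout guarantees.** Our main result, Theorem 5.2, removes $\kappa$ from (1) for these networks. It also sharpens (1) for every reservoir covered by [15].
- **Lower bounds.** The new rate is attained up to $J$, and it fails for a piecewise linear activation (Propositions 5.3 and 5.4).

## 2 Setting and Dissipation Preliminaries

Vector norms are Euclidean, and matrix norms are operator norms unless marked otherwise.

### 2.1 Saturating reservoirs driven by stochastic inputs

On $X=[-1,1]^N$, consider

$$x_{t+1}=F_{v_t}(x_t),\qquad F_v(x)=(1-\alpha)x+\alpha\,\sigma(Wx+v),\qquad 0<\alpha\le1.\tag{2}$$

The activation acts coordinatewise, and the drive $v_t\in\mathbb R^N$ includes the input weights and bias. Write $\Phi_{s,t}=F_{v_{t-1}}\circ\dots\circ F_{v_s}$ and $\rho(z)=z^2\wedge1$.

**Assumption 2.1 (Saturating ESN).** The drives $(v_t)_{t\in\mathbb Z}$ are i.i.d. with an arbitrary law. The activation $\sigma:\mathbb R\to[-1,1]$ is nondecreasing and $C^1$, with $\sigma(0)=0$. For some $c_1,c_2>0$,

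$$c_1\rho(z)\le1-\sigma'(z)\le c_2\rho(z)\qquad(z\in\mathbb R).$$

For tanh, take $c_1=\tanh^2(1)$ and $c_2=1$. The functions $z/\sqrt{1+z^2}$ and $\frac2\pi\arctan\frac{\pi z}2$ also qualify. A stationary law exists for every $W$, since the chain is Feller and $X$ is compact.

Throughout, $c$ and $C$ denote positive constants that depend only on $c_1,c_2$. For tanh they are absolute.

We also treat the general setting of [15], where all constants are absolute.

**Assumption 2.2 (Positive curvature).** The process $(x_t)$ is a Markov chain on a compact metric space $(X,d)$ of diameter $D_X$. For some $\kappa\in(0,1]$, its kernel satisfies $W_1(P(x,\cdot),P(x',\cdot))\le(1-\kappa)d(x,x')$, where $W_1$ is the Wasserstein–1 distance.

This includes all reservoirs with $L$-Lipschitz updates, $L<1$, and i.i.d. inputs, for which $\kappa\ge1-L$. It also includes the augmented chains of [15, Theorem C.1].

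### 2.2 The dissipation form

For $z,z'\in\mathbb R^N$, let $S(z,z')$ be the diagonal matrix with entries $\int_0^1\sigma'(z_i+\theta(z_i'-z_i))\,d\theta$. Then $\sigma(z)-\sigma(z')=S(z,z')(z-z')$. For any diagonal $S$ with entries $S_i\in[0,1]$, define

$$A_S=(1-\alpha)I+\alpha SW,\qquad q_S(e)=\|e\|^2-\|We\|^2+\sum_i(1-S_i)(We)_i^2 .$$

Both tangent vectors and differences of equally driven trajectories evolve by matrices of the form $A_S$.

**Lemma 2.3 (Dissipation).** *Suppose Assumption 2.1 holds and $\|W\|\le1$.*

*(a) If $S=S(z,z')$, then $c(\rho(z_i)+\rho(z_i'))\le1-S_i\le C(\rho(z_i)+\rho(z_i'))$.*

*(b) For every diagonal $0\preceq S\preceq I$ and all $e,g\in\mathbb R^N$, with the convention $0/0=0$,*
$$\|A_Se+\alpha g\|^2\le\|e\|^2-\alpha q_S(e)+\alpha\sum_i\frac{g_i^2}{1-S_i}.$$
*In particular, $\|A_S\|\le1$.*

*(c) If $S=S(z,z')$ and $z-z'=We$, then $q_S(e)\ge c(\theta\|e\|^2-N\theta^2)$ for every $\theta\in[0,1]$.*

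All proofs are in Appendix A.

## 3 Forgetting and Memory Scales of Saturating Reservoirs

In this section Assumption 2.1 holds and $\|W\|\le1$.

### 3.1 Stationary law and power-law forgetting

We begin with a quantitative version, allowing leakage, of Mayer's result [11].

**Proposition 3.1 (Uniform forgetting).** *The distance between two trajectories in $X$ with the same drives is nonincreasing. After $t$ steps its square is at most $C_0N/(1+\alpha t)$, where $C_0\ge1$ depends only on $c_1,c_2$. Consequently $\bar x_t=\lim_{s\to-\infty}\Phi_{s,t}(0)$ exists, and its law is the unique stationary law.*

### 3.2 Total memory

Construct $\bar x'_t$ in the same way as $\bar x_t$, after replacing all drives at negative times by independent copies. Set

$$h(m)=\mathbb E\|\bar x_m-\bar x_m'\|^2,\qquad n_j=2^j\lceil1/\alpha\rceil,\qquad a_j=\frac{2^j\,h(n_j)}N\quad(j\ge0).$$

Thus $a_j$ is the normalized product of squared amplitude and lifetime at scale $j$. Since $2^j\le\alpha n_j\le2^{j+1}$, Proposition 3.1 gives $a_j\le C_0$. In fact the whole sum is bounded.

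**Proposition 3.2 (Total memory).** $\sum_{j\ge0}a_j\le C$.

### 3.3 Counting the contributing scales

Concentration will depend on $\sum_j\sqrt{a_j}$, so we also need to know how many scales contribute. For a matrix $M$ and a subspace $V$ with orthonormal basis matrix $O$, let $\operatorname{vol}(M,V)=\det(O^\top M^\top MO)$. For $1\le k\le N$, put

$$\Lambda_k(s,t)=\max_{x\in X,\ \dim V=k}\operatorname{vol}(D\Phi_{s,t}(x),V),$$

and set $\Lambda_0=1$, $\Lambda_{N+1}=0$. The *volume-contraction times* are

$$m_k=\inf\{n\ge1:\ \mathbb E\Lambda_k(0,n)\le1/2\}.$$

In particular, $m_0=\infty$ and $m_{N+1}=1$.

**Proposition 3.3 (Little memory between contraction times).** *Let $0\le k\le N$. Suppose the integers $m\ge C_0N/\alpha$ and $R\ge2$ satisfy $R^2m_{k+1}\le m\le m_k/R^2$. Then*
$$h(2m)\le C\,\frac{N^{3/4}}{R^{1/4}}\cdot\frac N{\alpha m}.$$

**Interpretation.** At such a scale, $k$ directions are almost undamped and the others are damped quickly. A surviving difference of trajectories must lie near the undamped subspace. But an appreciable difference drives the neurons into saturation and is damped, so it cannot lie there.

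With $\log(2/0)=\infty$, define for any $W$

$$J=\min\Big\{N\log(2N),\ \ \log(2+\alpha T),\ \ \log\frac2{(1-\|W\|)_+}\Big\}.\tag{3}$$

**Theorem 3.4 (Summability over scales).** *For every $T\ge1$,*
$$\sum_{j\ge0:\ 2^j\le\alpha T}\sqrt{a_j}\le C\sqrt J .$$

## 4 Concentration and Effective Sample Size Without a Gap

Let $\mathcal H$ be a separable Hilbert space. For $f:X\to\mathcal H$, write $\bar f_T=T^{-1}\sum_{t=1}^Tf(x_t)$.

**Theorem 4.1 (Gap-free concentration).** *Suppose Assumption 2.1 holds. Let $W$ and $x_0\in X$ be arbitrary, and let $\pi$ be any stationary law. For every 1-Lipschitz $f:X\to\mathcal H$, every $T\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\bar f_T-\pi(f)\|^2\le CN\left(\frac{J\log(2/\delta)}{\alpha T}+(\|W\|-1)_+\right).\tag{4}$$

**Effective sample size.** The cube has squared diameter $4N$. In the normalization of [15], the theorem therefore gives $T_{\rm eff}=\alpha T/J$ when $\|W\|\le1$. The first entry in (3) makes this linear in $T$, uniformly in $W$ and the input law. The third entry replaces the certified penalty $1/(1-\|W\|)$ by its logarithm at every width.

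A better estimate of $\kappa$ could not give this result. Take $N=\alpha=W=1$ and $v_t=\pm s$. Comparing the means of $P(x,\cdot)$ and $P(0,\cdot)$ as $x\to0$ shows that $\kappa\le1-\mathbb E\sigma'(v_0)\le c_2s^2$. This tends to zero with $s$, while (4) does not depend on $s$.

For general contractive reservoirs we record the following bound. It is a routine application of Pinelis's martingale inequality [13], in the spirit of [8].

**Proposition 4.2 (Positively curved chains).** *Suppose Assumption 2.2 holds, with stationary law $\pi$ and any initial law. For every 1-Lipschitz $f:X\to\mathcal H$, with probability at least $1-\delta$,*
$$\|\bar f_T-\pi(f)\|^2\le CD_X^2\,\frac{\log(2/\delta)}{\kappa T}.$$

## 5 Finite-Sample Readout Guarantees and Their Sharpness

### 5.1 Ridge readouts and population targets

We use the learning problem of [15] without change.

**Assumption 5.1 (Features and targets).** The feature map $\phi:X\to\mathbb R^p$ is $L_\phi$-Lipschitz, with $\|\phi(x)\|\le B$. The target $y:X\to\mathbb R$ is $L_y$-Lipschitz, with $|y(x)|\le Y$.

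Fix a stationary law $\pi$ and $\lambda>0$. Let $G=\pi(\phi\phi^\top)$ and $b=\pi(\phi y)$, and let $G_T,b_T$ be the corresponding time averages. The risk

$$\mathcal R_\lambda(w)=\pi\big((w^\top\phi-y)^2\big)+\lambda\|w\|^2$$

is minimized at $w^\star=(G+\lambda I)^{-1}b$. The trained readout is $\widehat w=(G_T+\lambda I)^{-1}b_T$. Put

$$H=YL_\phi+BL_y+2BL_\phi\|w^\star\|.$$

Since $\lambda\|w^\star\|^2\le\mathcal R_\lambda(0)$ and $\|b\|\le BY$, we have $\|w^\star\|\le\min\{Y/\sqrt\lambda,\ BY/\lambda\}$.

### 5.2 The main theorem

**Theorem 5.2 (Ridge estimation up to and past the edge).** *Suppose Assumption 5.1 holds, together with Assumption 2.1 or 2.2. For a sufficiently large $C$, define $\eta\ge0$ by*

$$\eta^2=\begin{cases}CN\left(\dfrac{J\log(2/\delta)}{\alpha T}+(\|W\|-1)_+\right)&\text{under Assumption 2.1,}\\[3mm] CD_X^2\,\dfrac{\log(2/\delta)}{\kappa T}&\text{under Assumption 2.2.}\end{cases}$$

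*For every initial law, $T\ge1$, $\lambda>0$ and $\delta\in(0,1)$, the following hold together with probability at least $1-\delta$.*

1. *(**Moments**) $\|b_T-b\|\le(YL_\phi+BL_y)\eta$, and $\|G_T-G\|_{\rm F}\le2BL_\phi\eta$ in Frobenius norm.*
2. *(**Parameter error**) $\|\widehat w-w^\star\|\le H\eta/\lambda$.*
3. *(**Excess risk**)*
$$\mathcal R_\lambda(\widehat w)-\mathcal R_\lambda(w^\star)\le\Big(1+\frac{2BL_\phi\eta}\lambda\Big)\frac{H^2\eta^2}\lambda.\tag{5}$$

**Comparison with (1).** The constant in (1) is

$$K_\lambda=\frac{(B^2+\lambda)D_X^2}{\lambda^2}\Big(YL_\phi+BL_y+\frac{B^2YL_\phi}\lambda\Big)^2 .$$

Under the sample-size condition of [15], the first factor in (5) is bounded by a constant. Moreover, $H^2D_X^2/\lambda\le4\lambda K_\lambda/(B^2+\lambda)$, and $H^2/\lambda=O(\lambda^{-2})$ as $\lambda\downarrow0$. The second case of the theorem thus implies (1), with $p$ removed and a better dependence on $\lambda$. The first case is the substantive advance: it needs no contraction at all.

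**A design rule.** For a saturating ESN with $\|W\|\le1$, the excess risk is at most $\varepsilon$ with probability $1-\delta$ once

$$T\ge\frac{CNJ\log(2/\delta)}\alpha\max\Big\{\frac{B^2L_\phi^2}{\lambda^2},\ \frac{H^2}{\lambda\varepsilon}\Big\}.$$

Using $J\le N\log(2N)$ and $\|w^\star\|\le Y/\sqrt\lambda$, one training length suffices for all such $W$ and all i.i.d. inputs. The same rate persists for $\|W\|\le1+1/(\alpha T)$.

### 5.3 Lower bounds

**Proposition 5.3 (Sharpness for tanh).** *Let $\sigma=\tanh$, $v_t=0$, $W=\gamma I$ with $1\le\gamma\le2$, and $x_0=(1,\dots,1)$. Let $\pi$ be the stationary point mass at $0$, and take $\phi(x)=x$ and $y\equiv1$, so that $H=1$. If $\alpha T\ge1$ and $\lambda\ge BL_\phi\eta$, then*
$$\mathcal R_\lambda(\widehat w)-\mathcal R_\lambda(w^\star)\ge\frac{cN}\lambda\Big(\frac1{\alpha T}+\gamma-1\Big).$$

At fixed confidence, this matches (5) jointly in $N,\alpha,T,\lambda$ and $\|W\|-1$, up to the factor $J$.

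The next example adapts the two-point argument for slowly mixing chains (compare [3]) to an ESN.

**Proposition 5.4 (The gap is needed for general reservoirs).** *Let $0<\epsilon\le1/2$ and $\epsilon T\ge1$. In (2), take $N=\alpha=1$, $W=1-\epsilon$, $x_0=0$ and $\sigma(z)=\max\{-1,\min\{1,z\}\}$. Let $\phi\equiv1$, $y(x)=x$ and $\lambda=1$. There are two i.i.d. input laws on $\{0,\pm2\}$, each with curvature gap in $[\epsilon,2\epsilon]$, with the following property. Under at least one of them, any given estimator based on the first $T$ steps has excess risk at least $1/(72\epsilon T)$ with probability at least $1/4$.*

## 6 Conclusion, Limitations, and Outlook

The activation decides whether near-critical tuning increases the worst-case data requirement. If it is linear near the origin, the effective sample size can be of order $\kappa T$. If it saturates like tanh, the effective sample size stays proportional to $\alpha T$ up to and including $\|W\|=1$.

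**Limitations and outlook.** The optimal width dependence at the edge remains open. Our bounds on the coefficient of $1/(\alpha T)$ are $N$ from below and $N^2\log(2N)$ from above, and the lower bound uses a nonstationary start. The gap-free result assumes i.i.d. drives and concerns the operator norm, not the spectral radius. As in [15], errors are measured at fixed Lipschitz constants and regularization. Exploiting a slow, low-amplitude mode may require a small $\lambda$, whose cost appears in (5). At a fixed gap and under further assumptions, effective-dimension analyses such as [1] can give a better dependence on $\lambda$.

## A Complete Proofs

We use two inequalities of Pinelis [13, Theorems 3.5 and 4.1]. Let $\xi_1,\dots,\xi_n$ be martingale differences in a separable Hilbert space with $\|\xi_i\|\le K$. Then

$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge u\Big)\le2e^{-u^2/(2nK^2)}.\tag{6}$$

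If they are also independent, with $\mathbb E\|\xi_i\|^2\le s^2$, then for $r\ge2$ and an absolute constant $C$,

$$\Big\|\sum_i\xi_i\Big\|_{L^r}\le C\big(s\sqrt{rn}+rK\big).\tag{7}$$

### A.1 Dissipation preliminaries

The function $|z|\wedge1$ is subadditive, so

$$\rho(z+z')\le2\rho(z)+2\rho(z').\tag{8}$$

**Proof of Lemma 2.3.** (a) By symmetry, assume $|z_i|\ge|z_i'|$. On the segment from $z_i$ to $z_i'$ we have $\rho\le\rho(z_i)$. On its first quarter we have $\rho\ge\rho(z_i)/4$. Integrate the bounds of Assumption 2.1 along the segment.

(b) Put $\zeta=We$. Convexity gives
$$\|A_Se+\alpha g\|^2\le(1-\alpha)\|e\|^2+\alpha\|S\zeta+g\|^2$$
and $(S_i\zeta_i+g_i)^2\le S_i\zeta_i^2+g_i^2/(1-S_i)$. Conclude using $q_S(e)=\|e\|^2-\sum_iS_i\zeta_i^2\ge0$.

(c) By (a) and (8), $1-S_i\ge c\rho(\zeta_i)$ with $c\le1$. Considering the cases $\zeta_i^2\ge\theta$ and $\zeta_i^2<\theta$ shows that $\rho(\zeta_i)\zeta_i^2\ge\theta\zeta_i^2-\theta^2$. Hence
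$$q_S(e)\ge c\theta(\|e\|^2-\|\zeta\|^2)+c(\theta\|\zeta\|^2-N\theta^2).\qquad\square$$

### A.2 Proofs for Section 3

**Proof of Proposition 3.1.** The difference $d_t$ of the trajectories satisfies $d_{t+1}=A_Sd_t$, with $S$ as in Lemma 2.3(c). Put $u_t=\|d_t\|^2/N\le4$. Parts (b) and (c), with $\theta=u_t/4$, give $u_{t+1}\le u_t-c\alpha u_t^2$. Thus $1/u_{t+1}\ge1/u_t+c\alpha$ whenever $u_{t+1}>0$, which proves the distance bound.

It follows that $\Phi_{s,t}(0)$ is Cauchy as $s\to-\infty$. The limit is a stationary solution of (2) that depends only on past drives. Every trajectory approaches it, so the stationary law is unique. $\square$

**Proof of Proposition 3.2.** Note that $c_1\le1$. For $0<\epsilon\le c_1$, cap the slope of the activation:
$$\sigma_\epsilon(z)=\int_0^z\min\{\sigma'(u),1-\epsilon\}\,du .$$
The network with activation $\sigma_\epsilon$ preserves $X$ and contracts by the factor $1-\alpha\epsilon$. Let $\bar x^\epsilon_t$ be its stationary solution under the same drives.

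The difference $\sigma'-\sigma_\epsilon'$ lies in $[0,\epsilon]$ and vanishes for $|z|\ge\sqrt{\epsilon/c_1}$. Therefore
$$|\sigma(z)-\sigma_\epsilon(z)|^2\le C\epsilon^2\min\{\rho(z),\epsilon\}.$$

Put $z_t=W\bar x_t+v_t$ and $e_t=\bar x_t-\bar x_t^\epsilon$. Then
$$e_{t+1}=A_Se_t+\alpha\big(\sigma(z_t)-\sigma_\epsilon(z_t)\big),$$
where $S$ contains the secant slopes of $\sigma_\epsilon$ between $z_t$ and $W\bar x_t^\epsilon+v_t$. By Lemma 2.3(a) and the cap, $1-S_i\ge\max\{\epsilon,c\rho(z_{t,i})\}$. In particular, $q_S(e)\ge\epsilon\|e\|^2$. Take expectations in Lemma 2.3(b) and use the stationarity of $(e_t)$ to get
$$\frac{\mathbb E\|\bar x_0-\bar x_0^\epsilon\|^2}\epsilon\le C\sum_{i=1}^N\mathbb E\,\frac{\min\{\rho(z_{0,i}),\epsilon\}}{\max\{\rho(z_{0,i}),\epsilon\}}.$$

For each fixed value of $\rho$, the last ratio has sum at most $4$ over dyadic $\epsilon$. Let $\epsilon_j=4\cdot2^{-j}$, and let $j_0\ge2$ be the first index with $\epsilon_{j_0}\le c_1$. With $E_j=\|\bar x_0-\bar x_0^{\epsilon_j}\|_{L^2}$, we obtain
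$$\sum_{j\ge j_0}2^jE_j^2\le CN.\tag{9}$$

Between times $n_{j-1}$ and $n_j$, the network with cap $\epsilon_j$ contracts by a factor at most $e^{-\alpha\epsilon_jn_{j-1}}\le e^{-2}<1/4$. Compare $\bar x$ and $\bar x'$ with their capped versions at both times. This gives
$$\sqrt{h(n_j)}\le2E_j+\tfrac14\Big(\sqrt{h(n_{j-1})}+2E_j\Big).$$
Hence $a_j\le a_{j-1}/4+13\cdot2^jE_j^2/N$ for $j\ge j_0$. Sum over a finite range of $j$, absorb the first term, and use (9) together with $a_j\le C_0$ for $j<j_0$. $\square$

The proof of Proposition 3.3 needs some elementary facts about volumes. For $\|M\|\le1$ and a subspace $V$ with orthonormal basis matrix $O$, define
$$\operatorname{loss}(M,V)=\operatorname{tr}\big(O^\top(I-M^\top M)O\big).$$

**Lemma A.1 (Volume estimates).** *If $\|M\|\le1$ and $e\in V$, then*
$$\begin{gathered}1-\operatorname{vol}(M,V)\le\operatorname{loss}(M,V)\le-\log\operatorname{vol}(M,V),\\ \|e\|^2-\|Me\|^2\le\operatorname{loss}(M,V)\|e\|^2.\end{gathered}\tag{10}$$
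*Moreover, $1-\mathbb E\Lambda_k(0,n)\le2n/m_k$. If $m_k<\infty$, then $\mathbb E\Lambda_k(0,Rm_k)\le2^{-R}$ for all integers $R\ge1$.*

*Proof.* The eigenvalues $u_i$ of $O^\top M^\top MO$ lie in $[0,1]$, and $1-\prod u_i\le\sum(1-u_i)\le-\log\prod u_i$. Together with $\max_i(1-u_i)\le\sum_i(1-u_i)$, this gives (10).

If $M$ is injective on $V$, then $\operatorname{vol}(M'M,V)=\operatorname{vol}(M',MV)\operatorname{vol}(M,V)$. Otherwise the left side is zero. Hence $\Lambda_k(0,n+n')\le\Lambda_k(0,n)\Lambda_k(n,n+n')$. The two factors are independent, so $\psi(n)=\mathbb E\Lambda_k(0,n)$ is submultiplicative. This proves the last claim.

If $i\ge1$ is an integer with $in<m_k$, then $\psi(n)^i\ge\psi(in)>1/2$, so $1-\psi(n)\le1/i$. When $m_k=\infty$, let $i\to\infty$. When $2n<m_k<\infty$, take $i=\lceil m_k/n\rceil-1\ge m_k/(2n)$. When $m_k\le2n$, the bound is trivial. $\square$

**Proof of Proposition 3.3.** For $t\ge0$, write
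$$d_t=\bar x_t-\bar x_t',\qquad z_t=W\bar x_t+v_t,\qquad z_t'=W\bar x_t'+v_t,\qquad S_t=S(z_t,z_t').$$
Put $\Delta^2=C_0N/(\alpha m)\le1$, so that $\|d_t\|\le\Delta$ for $t\ge m$. Let $\operatorname{avg}$ denote the average over $m\le t<2m$. Define the quadratic form
$$\Theta_t(e)=\Delta^2\big(\|e\|^2-\|We\|^2\big)+\sum_i(z_{t,i}^2\wedge\Delta^2)(We)_i^2 .$$
It satisfies $0\le\Theta_t(e)\le\Delta^2\|e\|^2$.

*Step 1: reduction to a dissipation estimate.* Define $\Theta_t'$ in the same way from $z_t'$. For $t\ge m$, the vector $\zeta=Wd_t=z_t-z_t'$ satisfies $|\zeta_i|\le\Delta$ and $\max\{|z_{t,i}|,|z'_{t,i}|\}\ge|\zeta_i|/2$. Since $\|d_t\|^2-\|\zeta\|^2\le\Delta^2$ and $\sum_i\zeta_i^4\ge\|\zeta\|^4/N$,
$$\Theta_t(d_t)+\Theta_t'(d_t)\ge\big(\|d_t\|^2-\|\zeta\|^2\big)^2+\frac{\|\zeta\|^4}{4N}\ge\frac{\|d_t\|^4}{8N}.$$
The two terms on the left have the same law, and $\|d_t\|$ is nonincreasing. Thus $h(2m)^2\le16N\,\mathbb E\operatorname{avg}\Theta_t(d_t)$, and it suffices to prove
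$$\mathbb E\operatorname{avg}\Theta_t(d_t)\le C\Delta^4\sqrt{N/R}.\tag{11}$$

*Step 2: an almost undamped subspace.* Put $\ell=Rm_{k+1}\le m/R$, and define
$$\nu=1-\Lambda_k(-Rm,3m),\qquad\mathcal B_t=\{\Lambda_{k+1}(t,t+\ell)>1/2\}.$$
Lemma A.1 and Markov's inequality give
$$\mathbb E\nu\le6/R,\qquad\mathbb P(\mathcal B_t)\le2/R.\tag{12}$$

In Steps 2–5, fix a realization with $\nu\le1/5$. Choose an initial state at time $-Rm$ and a $k$-dimensional subspace attaining $\Lambda_k(-Rm,3m)$. If $k=0$, take any state and the zero subspace. Let $\hat x_t$ be the resulting trajectory, and let $V_t$ be the image of the subspace under the Jacobian. Put $\hat z_t=W\hat x_t+v_t$ and $\hat S_t=S(\hat z_t,\hat z_t)$. For $t\ge0$, Proposition 3.1 gives
$$\|z_t-\hat z_t\|^2\le\|\bar x_t-\hat x_t\|^2\le\Delta^2/R.\tag{13}$$

Let $M_t=D\Phi_{t,t+\ell}(\hat x_t)$. Volume factors multiply along the trajectory, and each is at most one. Since $-\log(1-\nu)\le5\nu/4$, (10) yields
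$$\sum_{t=m}^{2m-1}\operatorname{loss}(A_{\hat S_t},V_t)\le\frac{5\nu}4,\qquad\operatorname{loss}(M_t,V_t)\le\frac{5\nu}4\le\frac14\quad(m\le t<2m).\tag{14}$$
Decompose $d_t=d_t^\parallel+d_t^\perp$, with $d_t^\parallel\in V_t$ and $d_t^\perp\perp V_t$. Then
$$\Theta_t(d_t)\le2\Theta_t(d_t^\parallel)+2\Delta^2\|d_t^\perp\|^2.\tag{15}$$

*Step 3: the parallel component.* By (8), (13) and Assumption 2.1,
$$z_{t,i}^2\wedge\Delta^2\le\rho(z_{t,i})\le C(1-\hat S_{t,i})+2\Delta^2/R .$$
Hence $\Theta_t(d_t^\parallel)\le Cq_{\hat S_t}(d_t^\parallel)+2\Delta^4/R$. Lemma 2.3(b) and (10) give $\alpha q_{\hat S_t}(d_t^\parallel)\le\Delta^2\operatorname{loss}(A_{\hat S_t},V_t)$. Using (14) and $1/(\alpha m)\le\Delta^2$, we obtain
$$\operatorname{avg}\Theta_t(d_t^\parallel)\le C\Delta^4(\nu+1/R).\tag{16}$$

*Step 4: $M_t$ nearly preserves the length of $d_t$.* Fix $m\le t<2m$. For $t\le s\le t+\ell$, set $\xi_s=D\Phi_{t,s}(\hat x_t)d_t-d_s$. Then $\xi_t=0$, $\|\xi_s\|\le2\Delta$, and
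$$\xi_{s+1}=(1-\alpha)\xi_s+\alpha\big(\hat S_sW\xi_s+(\hat S_s-S_s)Wd_s\big).$$

Fix a coordinate $i$, and write $\beta=1-\hat S_{s,i}$, $\gamma=1-S_{s,i}$ and $\mu=\beta+\Delta^2\le2$. Both $\hat z_{s,i}$ and $z'_{s,i}$ are within $\Delta$ of $z_{s,i}$. By Lemma 2.3(a) and (8), both $\mu$ and $\gamma+\Delta^2$ are therefore within constant factors of $\rho(z_{s,i})+\Delta^2$. In particular, $|\gamma-\beta|\le C\mu$. For real $u,u'$, it follows that
$$\begin{aligned}\big((1-\beta)u+(\gamma-\beta)u'\big)^2&\le(1+\mu)(1-\beta)^2u^2+(1+\mu^{-1})(\gamma-\beta)^2u'^2\\&\le(1+\Delta^2)u^2+C(\gamma+\Delta^2)u'^2 .\end{aligned}$$
Apply this with $u=(W\xi_s)_i$ and $u'=(Wd_s)_i$, and sum over $i$. By convexity,
$$\|\xi_{s+1}\|^2\le\|\xi_s\|^2+C\alpha q_{S_s}(d_s)+C\alpha\Delta^4 .$$

Put $\omega_t=\|d_t\|^2-\|d_{t+\ell}\|^2$. Lemma 2.3(b) gives $\sum_{s=t}^{t+\ell-1}\alpha q_{S_s}(d_s)\le\omega_t$. Also $\alpha\ell\Delta^2\le C_0N/R$. Therefore
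$$\|M_td_t-d_{t+\ell}\|^2\le C\big(\omega_t+N\Delta^2/R\big).$$
The nonnegative quadratic form $Q_t(e)=\|e\|^2-\|M_te\|^2$ consequently satisfies
$$Q_t(d_t)\le\omega_t+2\Delta\|M_td_t-d_{t+\ell}\|\le\omega_t+C\Delta\sqrt{\omega_t+N\Delta^2/R}.$$
Each one-step decrement of $\|d_s\|^2$ occurs in at most $\ell$ of the $\omega_t$. Hence $\operatorname{avg}\omega_t\le\ell\Delta^2/m\le\Delta^2/R$, and Jensen's inequality gives
$$\operatorname{avg}Q_t(d_t)\le C\Delta^2\sqrt{N/R}.\tag{17}$$

*Step 5: the orthogonal component.* Suppose that $\mathcal B_t$ does not occur and $d_t^\perp\ne0$. The space $V_t\oplus\mathbb Rd_t^\perp$ has dimension $k+1$, so by (10) its loss under $M_t$ is at least $1/2$. That loss equals $\operatorname{loss}(M_t,V_t)+Q_t(d_t^\perp)/\|d_t^\perp\|^2$. By (14) and (10),
$$\|d_t^\perp\|^2\le4Q_t(d_t^\perp)\le8Q_t(d_t)+8Q_t(d_t^\parallel)\le8Q_t(d_t)+10\nu\Delta^2.\tag{18}$$
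This also holds when $d_t^\perp=0$. On $\mathcal B_t$ we use $\|d_t^\perp\|\le\Delta$ instead.

*Step 6: conclusion.* Combining (15)–(18) gives
$$\operatorname{avg}\Theta_t(d_t)\le C\Delta^4\Big(\nu+\sqrt{N/R}+\operatorname{avg}\mathbf 1_{\mathcal B_t}\Big).$$
This remains true when $\nu>1/5$, because $\Theta_t(d_t)\le\Delta^4$. Neither side involves the choices made in Step 2, so no measurable selection is needed. Taking expectations and using (12) proves (11). $\square$

**Proof of Theorem 3.4.** By Proposition 3.2 and Cauchy–Schwarz, any set of $n$ indices contributes at most $C\sqrt n$ to $\sum_j\sqrt{a_j}$. This proves the bound for the second entry in (3).

For the third entry, suppose $\epsilon=1-\|W\|>0$. The network contracts by $1-\alpha\epsilon$. Hence $a_j\le2e^{-2\alpha\epsilon n_{j-1}}a_{j-1}\le2C_0e^{-\epsilon2^j}$ for $j\ge1$. The indices with $2^j>1/\epsilon$ contribute at most $C$, and there are at most $C\log(2/\epsilon)$ others.

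For the first entry, let
$$\mathcal K=\{0\}\cup\{\log_2(m_k/n_0):\ 1\le k\le N+1,\ m_k<\infty\}.$$
Put $u_j=\operatorname{dist}(j,\mathcal K)$ and $u_*=\log_2(4C_0)+22\log_2N$.

Suppose $u_j\ge u_*$. Then $m=n_j$ satisfies $\alpha m\ge2^j\ge2^{u_j}\ge C_0N$. Let $k$ be the largest index with $m_k>m$, so that $0\le k\le N$ and $m_{k+1}\le m<m_k$. Both $m/m_{k+1}$ and $m_k/m$ are at least $2^{u_j}$. Proposition 3.3 applies with $R=\lfloor2^{u_j/2}\rfloor\ge2$ and gives
$$\sqrt{a_{j+1}}\le CN^{3/8}2^{-u_j/16}.$$

Each interval $[u,u+1)$ contains $u_j$ for at most $2(N+2)$ indices $j$. These terms therefore sum to at most $CN^{11/8}2^{-u_*/16}\le C$. The remaining terms, including $a_0$, number at most $CN\log(2N)$. Since $J\ge\log2$, all additive constants are absorbed. $\square$

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** *Step 1: stationary start, $\|W\|\le1$.* Take $x_t=\bar x_t$ and $r\ge2$. We claim that
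$$\|\bar f_T-\pi(f)\|_{L^r}\le C\sqrt{\frac{NJr}{\alpha T}}.\tag{19}$$
If $rn_0>T$, this follows from $\operatorname{diam}X=2\sqrt N$. Otherwise let $j_*$ be the largest index with $rn_{j_*}\le T$. Then $\alpha T/(4r)\le2^{j_*}\le\alpha T$.

Let $f_t^j=\mathbb E[f(\bar x_t)\mid v_{t-n_j},\dots,v_{t-1}]$. At $t=n_j$,
$$f(\bar x_t)-f_t^j=\mathbb E\big[f(\bar x_t)-f(\bar x_t')\,\big|\,(v_s)_{s\in\mathbb Z}\big].$$
By stationarity, for all $t$,
$$\|f(\bar x_t)-f_t^j\|\le\sqrt{C_0N2^{-j}}\ \text{ a.s.},\qquad\|f(\bar x_t)-f_t^j\|_{L^2}\le\sqrt{N2^{-j}a_j}.\tag{20}$$

Set $Z_t^0=f_t^0-\pi(f)$ and $Z_t^j=f_t^j-f_t^{j-1}$ for $j\ge1$. The latter is a conditional expectation of $f(\bar x_t)-f_t^{j-1}$. With $a_{-1}=1$, each $Z_t^j$ is therefore centered, bounded by $C\sqrt{N2^{-j}}$, and of $L^2$ norm at most $C\sqrt{N2^{-j}a_{j-1}}$.

For $j\le j_*$, split $\{1,\dots,T\}$ into residue classes modulo $n_j$. Each class contains at most $2T/n_j$ indices, and the corresponding $Z_t^j$ are independent. By (7) and the triangle inequality,
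$$\begin{aligned}\Big\|\frac1T\sum_{t=1}^TZ_t^j\Big\|_{L^r}&\le C\sqrt{N2^{-j}}\Big(\sqrt{\frac{a_{j-1}rn_j}T}+\frac{rn_j}T\Big)\\&\le C\sqrt{\frac{Nra_{j-1}}{\alpha T}}+C\sqrt N\,2^{j/2-j_*}.\end{aligned}$$
Sum over $0\le j\le j_*$. Theorem 3.4 controls the first terms. The second terms and the remainder $f(\bar x_t)-f_t^{j_*}$, bounded by (20), contribute at most $C\sqrt{N2^{-j_*}}\le C\sqrt{Nr/(\alpha T)}$. This proves (19). Markov's inequality with $r=2\vee\log(1/\delta)$ then gives (4).

*Step 2: arbitrary start.* By Proposition 3.1, $T^{-1}\sum_{t=1}^T\|x_t-\bar x_t\|\le C\sqrt{N/(\alpha T)}$ on every realization. This is absorbed into (4).

*Step 3: $\|W\|=1+\epsilon$ with $\epsilon>0$.* We may assume $\epsilon\le1$, since otherwise the diameter bound suffices. Let $\tilde x_t$ follow the network with matrix $\tilde W=W/(1+\epsilon)$, with the same initial state and drives. Put
$$e_t=(1+\epsilon)x_t-\tilde x_t,\qquad z_t=Wx_t+v_t,\qquad\tilde z_t=\tilde W\tilde x_t+v_t .$$
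Then $z_t-\tilde z_t=\tilde We_t$. With $S=S(z_t,\tilde z_t)$ and $A_S$ formed from $\tilde W$,
$$e_{t+1}=A_Se_t+\alpha\epsilon\,\sigma(z_t).$$
We have $\sigma(z_{t,i})^2\le\rho(z_{t,i})\le C(1-S_i)$. Lemma 2.3(b) and (c), with $\theta=\epsilon$, give
$$\|e_{t+1}\|^2\le(1-c\alpha\epsilon)\|e_t\|^2+C\alpha N\epsilon^2 .$$
Since $\|e_0\|^2\le N\epsilon^2$, induction yields $\|e_t\|^2\le CN\epsilon$. Thus $\|x_t-\tilde x_t\|\le C\sqrt{N\epsilon}$ for every $t$ and every common initial state.

Let $\tilde\pi$ be the stationary law for $\tilde W$. Start both networks from a state with law $\pi$, independent of the drives, and let $t\to\infty$. This shows $\|\pi(f)-\tilde\pi(f)\|\le C\sqrt{N\epsilon}$. Apply Steps 1 and 2 to $\tilde W$, which has the same value of $J$, and use the triangle inequality. $\square$

**Proof of Proposition 4.2.** We may assume $\kappa T\ge1$. Iterating the Wasserstein contraction gives $\|P^tf(x)-P^tf(x')\|\le(1-\kappa)^tD_X$. Let $m=\lceil1/\kappa\rceil$, and define the martingale
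$$M_i=\mathbb E\big[T(\bar f_T-\pi(f))\,\big|\,x_0,\dots,x_{im\wedge T}\big].$$
Then $\|M_0\|\le D_X/\kappa$. Given the states up to time $(i-1)m$, two possible values of $M_i$ differ by at most $mD_X+D_X/\kappa\le3D_X/\kappa$. The same bound therefore holds for the increments, of which there are at most $2\kappa T$. Apply (6). $\square$

### A.4 Proofs for Section 5

**Proof of Theorem 5.2.** Consider the observables
$$\phi y,\qquad\phi\phi^\top,\qquad g=\phi y-\phi\phi^\top w^\star .$$
Their Lipschitz constants are at most $YL_\phi+BL_y$, $2BL_\phi$ in Frobenius norm, and $H$, respectively. Apply Theorem 4.1 or Proposition 4.2 to each, with failure probability $\delta/3$. This gives item 1, together with $\|\xi\|\le H\eta$ for $\xi=\bar g_T-\pi(g)$.

Since $\pi(g)=\lambda w^\star$, we have $(G_T+\lambda I)(\widehat w-w^\star)=\xi$. As $G_T\succeq0$, item 2 follows.

The excess risk equals $(\widehat w-w^\star)^\top(G+\lambda I)(\widehat w-w^\star)$, and
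$$G+\lambda I\preceq\Big(1+\frac{\|G_T-G\|}\lambda\Big)(G_T+\lambda I).$$
It is therefore at most $(1+2BL_\phi\eta/\lambda)\,\xi^\top(G_T+\lambda I)^{-1}\xi$, which gives (5). $\square$

**Proof of Proposition 5.3.** Here $x_t=s_t\mathbf 1$, where $s_0=1$ and $s_{t+1}=(1-\alpha)s_t+\alpha\tanh(\gamma s_t)\in(0,1]$. The inequality $\tanh u\ge u-u^3/3$ for $u\ge0$ gives $s_{t+1}\ge s_t(1-\alpha s_t^2/3)$. Since $(1-u)^{-2}\le1+4u$ on $[0,1/3]$, we obtain $s_t^{-2}\le1+4\alpha t/3$.

The same inequality for tanh shows that $s_*=\sqrt{3(\gamma-1)/8}$ satisfies $\tanh(\gamma s_*)\ge s_*$. By monotonicity, $s_t\ge s_*$ for all $t$. The time average $\bar s$ of $(s_t)$ therefore obeys
$$\bar s^2\ge c\Big(\frac1{\alpha T}+\gamma-1\Big).$$

We have $G=0$, $w^\star=0$ and $\widehat w=\bar s\,\mathbf 1/(\lambda+\|G_T\|)$. The trajectory is deterministic, so item 1 of Theorem 5.2 gives $\|G_T\|\le2BL_\phi\eta\le2\lambda$. The excess risk is then $\lambda\|\widehat w\|^2\ge N\bar s^2/(9\lambda)$. $\square$

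**Proof of Proposition 5.4.** Let $\theta=\pm1/(3\sqrt{\epsilon T})$. Give the inputs $0,2,-2$ the probabilities $1-\epsilon$, $\epsilon(1+\theta)/2$ and $\epsilon(1-\theta)/2$. The input $0$ multiplies the state by $1-\epsilon$, and the inputs $\pm2$ reset it to $\pm1$. The curvature gap is thus $1-(1-\epsilon)^2\in[\epsilon,2\epsilon]$.

The stationary mean $\mu$ solves $\mu=(1-\epsilon)^2\mu+\epsilon\theta$. Hence $w^\star=\mu/2=\theta/(4-2\epsilon)$, and the excess risk of $w$ is $2(w-w^\star)^2$. An estimate that is zero or has the wrong sign has excess risk at least $\theta^2/8=1/(72\epsilon T)$.

The Kullback–Leibler divergence between the two laws of $(v_0,\dots,v_{T-1})$ is
$$T\epsilon\,\theta\log\frac{1+\theta}{1-\theta}\le3T\epsilon\theta^2=\frac13 .$$
By Pinsker's inequality, their total variation distance is less than $1/2$. The observed states are functions of these inputs. Under one of the two laws, the estimator therefore fails to have the correct sign with probability at least $1/4$. $\square$
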